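\documentclass[letterpaper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title[Profile mixtures with an unknown number of classes]{Identifiability for a profile mixture model with an unknown number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a profile mixture model, the sites of a protein alignment share a tree and a matrix of exchangeabilities, but differ in their amino acid frequencies and rates. The known identifiability theorem for this model fixes the number of classes, although that number is unknown in practice and Bayesian analyses place no bound on it. We ask whether a finite mixture can be imitated exactly by one with more classes, possibly on another tree. For any $m$ classes with positive profiles and rates on $\kappa$ states, and any irreducible exchangeabilities, we show that it cannot if there are at least $6(\kappa-1)m+7$ taxa and the pendant edge lengths are generic. The tree and all numerical parameters are then determined among all profile mixtures, finite or infinite. Linear growth in $m$ is necessary. For a single class five taxa suffice, while on four taxa a two-state profile mixture can reproduce a single-class model on a different tree.
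\end{abstract}

\maketitle

\section{Introduction}

Profile mixture models allow each site of a protein alignment its own distribution of amino acids, or \emph{profile}, and its own rate. A profile and a rate together form a \emph{class}, and all classes share a tree and a matrix of exchangeabilities. Our question is whether the classes can be counted. If a site pattern distribution arises from finitely many classes, can it also arise from more of them, perhaps infinitely many, and perhaps on a different tree?

\medskip

The question matters because analyses are not given the true number of classes. The CAT model of \citet{LP04} places a Dirichlet process prior on the profiles, so their number is unbounded. Maximum likelihood analyses often combine a fixed collection of profiles \citep{LGL08} with several rate categories, and may well use too many. \citet{BSR24} study the consistency of such over-parameterized fits. Any consistency result requires that the true parameters be identifiable within the whole family being fitted.

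\citet{YAR21} proved that the $m$-class model on 20 states is generically identifiable when $m<74$ and there are at least 9 taxa. This does not settle our question, since parameters with $m$ classes form a set of measure zero in every larger model. Their proof, like that of \citet{RS12} for general Markov mixtures, rests on Kruskal's theorem, which compares tensor decompositions with a bounded number of terms. A generic theorem is also silent about a particular exchangeability matrix, and about mixtures in which one profile occurs with several rates.

Work on other mixtures shows that extra classes can do harm. With unrestricted rate distributions, different topologies can give the same distribution \citep{SSH94}, and so can different edge lengths \citep{EW04}. A mixture of two sets of edge lengths on one tree can mimic an unmixed model on another \citep{MS07}; see \citet{ARS12} for limits on such mimicking. On the positive side, \citet{MMS08} showed that rate variation alone cannot produce this mimicking in the two-state symmetric model. \citet{MR13} identified the topology under nonparametric rate variation on sufficiently large trees, when both competing models satisfy uniform bounds on their edge lengths and rate distributions. In these last two results all sites have the same profile.

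\medskip

Our main result, Theorem \ref{thm:main}, states that an $m$-class mixture on $\kappa$ states is identifiable among \emph{all} profile mixtures if there are at least $6(\kappa-1)m+7$ taxa. The competing model may have any tree, any exchangeabilities and any mixing distribution. Genericity is required only of the true pendant edge lengths. The theorem therefore applies to every irreducible exchangeability matrix and every finite collection of positive profiles, with or without discrete-$\Gamma$ rates. It yields consistency of maximum likelihood and of Dirichlet process posteriors, on bounded parameter sets, with no bound on the number of classes fitted.

No theorem of this generality can hold with fewer than $2m$ taxa (Proposition \ref{prop:lower}), so the order in $m$ is correct. For $m=1$ we show that five taxa with distinct pairwise distances suffice (Theorem \ref{thm:five}). Four do not: with two states, variation in profiles permits the mimicking that variation in rates does not (Proposition \ref{prop:four}).

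The proof uses positivity to control the competing mixture. The probability that two taxa agree at a site is a Laplace transform evaluated at their distance. By total positivity, the rank of a matrix of such probabilities counts the relaxation rates of \emph{any} mixture that produces it. Once these rates are known to be finite in number, suitable linear combinations of leaves behave like independent draws from the profile of the site. They reveal the exchangeabilities, and then the classes. No computer calculations are needed.

The price of an unrestricted competitor is a large tree. For proteins our bound is $114m+7$ taxa, so it does not replace the theorem of \citet{YAR21} when $m$ is known. It also does not cover edge lengths obeying a molecular clock.

\smallskip

Section \ref{sec:model} defines the model and the notion of identifiability we use. Section \ref{sec:lemmas} proves lemmas on exponential sums and tree metrics, and Section \ref{sec:spectral} relates exponential sums to the model. The main theorem is proved in Section \ref{sec:main}, and Section \ref{sec:small} treats smaller trees.

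\section{Profile Mixtures on Trees}\label{sec:model}

Let the state space be $[\kappa]=\{1,\dots,\kappa\}$ with $\kappa\ge2$, and let $\Delta$ be the simplex of distributions on it. An \emph{exchangeability matrix} $R$ is a symmetric non-negative $\kappa\times\kappa$ matrix with zero diagonal. It is \emph{irreducible} if the pairs with $R_{ij}>0$ form a connected graph on $[\kappa]$. For $\pi\in\Delta$, let $Q(\pi)$ have off-diagonal entries $R_{ij}\pi_j$ and zero row sums. A \emph{class} is a pair $c=(\pi,r)\in\Delta\times[0,\infty)$, and its rate matrix is $Q_c=rQ(\pi)$.

Trees are unrooted and binary, with $n$ labelled leaves and non-negative edge lengths, so multifurcations are represented by edges of length zero. We write $d_{ab}$ for the distance between leaves $a$ and $b$. The array $d$ determines the tree and its edge lengths, once edges of length zero are contracted \citep{SS03}. A tree has \emph{distinct distances} if the $\binom n2$ numbers $d_{ab}$ are all different.

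Running the stationary reversible chain with rate matrix $Q_c$ and distribution $\pi$ along the tree gives a distribution $P_c$ on $[\kappa]^n$. It depends on the tree only through $d$.

\begin{definition}
The parameters of a \emph{profile mixture} are a tree metric $d$, an exchangeability matrix $R$, and a probability measure $\mu$ on $\Delta\times[0,\infty)$. Its site pattern distribution is
$$P=\int P_c\,d\mu(c).$$
The pair $(R,\mu)$ is \emph{regular with $m$ classes} if $R$ is irreducible and $\mu$ consists of $m$ atoms, each with $r>0$ and with all entries of $\pi$ positive.
\end{definition}

Finitely supported $\mu$ give the model of \citet{YAR21}. The distribution $P$ is unchanged if $d$ is multiplied by $\alpha>0$, $R$ by $\beta>0$, and every rate by $1/(\alpha\beta)$. We call this a \emph{rescaling}.

\begin{definition}\label{def:id}
Parameters $(d,R,\mu)$ are \emph{identifiable among all profile mixtures} if every $(d',R',\mu')$ with the same site pattern distribution is a rescaling of $(d,R,\mu)$.
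\end{definition}

We call $(d',R',\mu')$ a \emph{competitor}, and mark quantities derived from it with a prime. No regularity is asked of competitors, but one simplification is possible. Call a class \emph{irreducible} if $Q_c$ is irreducible on $\supp\pi$; this includes the case of a one-point support.

\begin{lemma}\label{lem:split}
To verify Definition \ref{def:id} for regular $(R,\mu)$, it suffices to consider competitors in which $\mu'$ is concentrated on irreducible classes.
\end{lemma}

\begin{proof}
If $c$ is not irreducible, then by reversibility $\supp\pi$ is a disjoint union of at least two closed communicating sets $S$, and
$$P_c=\sum_S\pi(S)P_{c_S},\qquad c_S=\bigl(\pi|_S/\pi(S),\ r\pi(S)\bigr).$$
Each $c_S$ is irreducible, and its profile has a zero entry. Making this replacement throughout $\mu'$ gives a measure $\mu''$ on irreducible classes with the same site pattern distribution. If $(d',R',\mu'')$ is a rescaling of $(d,R,\mu)$, then $\mu''$ has only positive profiles. The replacement then affected only a null set, and $\mu'=\mu''$.
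\end{proof}

\section{Analytic and Combinatorial Lemmas}\label{sec:lemmas}

The results of this section make no reference to substitution models. A property of points of $\RR^p$ is called \emph{generic} if it holds outside a closed set of measure zero.

\subsection{Exponential sums}

By Rolle's theorem, a non-zero real linear combination of $q$ functions $e^{-\lambda t}$ has at most $q-1$ real zeros. In particular, the square matrix $(e^{-\lambda_ix_a})$ is invertible whenever the $\lambda_i$ are distinct and the $x_a$ are distinct. The next lemma is a standard consequence from the theory of total positivity \citep{K68}.

\begin{lemma}\label{lem:rank}
Let $\varphi(t)=\int e^{-\lambda t}\,d\nu(\lambda)$ for a probability measure $\nu$ on $[0,\infty)$. Let $x_1,\dots,x_q$ be distinct non-negative numbers, and likewise $y_1,\dots,y_q$. Then the matrix $\bigl(\varphi(x_a+y_b)\bigr)$ has rank $\min(q,|\supp\nu|)$.
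\end{lemma}

\begin{proof}
Order the $x_a$ and the $y_b$ increasingly. The continuous Cauchy--Binet formula gives
$$\det\bigl(\varphi(x_a+y_b)\bigr)=\int_{\lambda_1<\dots<\lambda_q}\det(e^{-\lambda_ix_a})\det(e^{-\lambda_iy_b})\,d\nu(\lambda_1)\cdots d\nu(\lambda_q).$$
The function $\det(e^{-\lambda_ix_a})$ never vanishes on the connected set of pairs of increasing sequences, so it has constant sign there. Hence the integrand is positive, and the determinant is positive if $|\supp\nu|\ge q$. If $|\supp\nu|=p<q$, this argument gives a non-zero minor of size $p$, while the matrix is a sum of $p$ matrices of rank one.
\end{proof}

\begin{definition}
For $N\ge1$, let $\mathcal F_N$ be the $2N$-parameter family of functions
$$\varphi(t)=\nu_0+\sum_{i=1}^N\nu_ie^{-\lambda_it},\qquad \nu_i>0,\quad \sum_{i=0}^N\nu_i=1,\quad 0<\lambda_1<\dots<\lambda_N.$$
Two members $\varphi,\psi$ are \emph{equivalent} if $\psi(\alpha t)=\varphi(t)$ for some $\alpha>0$ and all $t$.
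\end{definition}

Each such $\varphi$ is an analytic bijection from $\RR$ to $(\nu_0,\infty)$ with negative derivative. Thus for $\varphi,\psi\in\mathcal F_N$ the function $h=\psi^{-1}\circ\varphi$ is analytic on an interval $(-\infty,t^*)$ with $0<t^*\le\infty$, and $h(0)=0$.

\begin{lemma}\label{lem:periodic}
If $\varphi,\psi\in\mathcal F_N$ are not equivalent and $y_1\ne y_2$, then $h(t+y_2)-h(t+y_1)$ is not constant on any interval.
\end{lemma}

\begin{proof}
Otherwise it is constant on its whole domain, by analyticity. As $t\to-\infty$, each of $\varphi$ and $\psi$ is asymptotic to its term with the largest $\lambda_i$. Taking logarithms in $\psi(h(t))=\varphi(t)$ gives
$$h(t)=\alpha t+\gamma+g(t),\qquad g(t)\to0,$$
for constants $\alpha>0$ and $\gamma$. Then $g(t+y_2)-g(t+y_1)$ is constant and tends to $0$. So $g$ is periodic with limit $0$, and hence vanishes. Since $h(0)=0$ we have $\gamma=0$, and $\varphi$ and $\psi$ are equivalent.
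\end{proof}

\subsection{Generic points}

To count dimensions we use sets \emph{definable} from real constants, arithmetic, inequalities and the exponential function, with quantifiers allowed. These form an o-minimal structure \citep{W96}, and so have the following properties \citep[Chapters 3 and 4]{vdD98}.
\begin{enumerate}
\item A definable subset of $\RR$ that contains no interval is finite.
\item A definable set that maps definably to $\RR^p$ with finite fibers has dimension at most $p$. Projections do not increase dimension.
\item A definable subset of $\RR^p$ of dimension less than $p$ has a closure of measure zero.
\end{enumerate}

\begin{prop}\label{prop:generic}
Fix $\varphi\in\mathcal F_N$ and let $q=N+2$. Generic $(x,y)\in\RR^q\times\RR^q$ have the following property: if $\psi\in\mathcal F_N$ and $x',y'\in\RR^q$ satisfy
\begin{equation}\label{eq:grid}
\varphi(x_a+y_b)=\psi(x'_a+y'_b)\qquad\text{for all }a,b,
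\end{equation}
then $\psi$ is equivalent to $\varphi$.
\end{prop}

\begin{proof}
Let $Z$ be the set of triples $(\psi,x,y)$ such that $\psi\in\mathcal F_N$ is not equivalent to $\varphi$, $x_1\ne x_2$, $y_1\ne y_2$, and \eqref{eq:grid} holds for some $x',y'$. This set is definable. We claim that the map
$$Z\to\RR^{2N+3},\qquad(\psi,x,y)\mapsto(\psi,x_1,y_1,y_2),$$
has finite fibers.

Equation \eqref{eq:grid} says that $h(x_a+y_b)=x_a'+y_b'$. So each $x_a$ is a solution $t$ of
$$h(t+y_2)-h(t+y_1)=h(x_1+y_2)-h(x_1+y_1).$$
By Lemma \ref{lem:periodic} and property (1) there are finitely many solutions, and hence finitely many possible $x$. For each of them, every $y_b$ is a solution of
$$h(t+x_2)-h(t+x_1)=h(y_1+x_2)-h(y_1+x_1),$$
which leaves finitely many possible $y$. This proves the claim.

By (2), the projection of $Z$ to the $(x,y)$ coordinates has dimension at most $2N+3<2q$. By (3), we may exclude its closure, together with the hyperplanes $x_1=x_2$ and $y_1=y_2$.
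\end{proof}

\subsection{Tree metrics}

An edge \emph{separates} two sets of leaves if they lie on opposite sides of it.

\begin{lemma}\label{lem:common}
For any two trees on the same $n\ge6q-5$ leaves, where $q\ge2$, there are sets $A,B$ of $q$ leaves each that are separated by an edge in both trees.
\end{lemma}

\begin{proof}
A binary tree has a vertex whose three branches each contain at most $n/2$ leaves. The edge into the largest branch has at least $\lceil n/3\rceil\ge2q-1$ leaves on each side. Let $A_1|A_2$ and $B_1|B_2$ be such splits for the two trees, and form the $2\times2$ table of the sets $A_i\cap B_j$. If both cells on one of its diagonals have at least $q$ elements, choose $A$ and $B$ from them. Otherwise each diagonal has a cell with at most $q-1$ elements. These two cells form a row or a column, so some $A_i$ or $B_j$ has at most $2q-2$ elements, a contradiction.
\end{proof}

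The four-point condition for a tree metric says that, of the three sums $d_{aa'}+d_{bb'}$, $d_{ab}+d_{a'b'}$ and $d_{ab'}+d_{a'b}$, the largest two are equal. The first is strictly smallest exactly when the paths from $a$ to $a'$ and from $b$ to $b'$ are a positive distance apart. In that case we say that $d$ \emph{resolves} $aa'|bb'$. It follows that
\begin{equation}\label{eq:rule}
\text{if $d$ resolves $aa'|bb'$ and $aa'|bb''$, then it resolves $aa'|b'b''$.}
\end{equation}

\citet{S09} showed that a strictly convex function can turn a tree metric into a tree metric of another topology. His examples with more than four leaves have clock-like subtrees, and so have tied distances. The next lemma, whose first step is his convexity argument, shows that ties are essential.

\begin{lemma}\label{lem:five}
Let $d$ be a tree metric on five leaves with distinct distances. If $h$ is strictly increasing and strictly convex on an interval containing these distances, then the numbers $d'_{ab}=h(d_{ab})$ do not form a tree metric.
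\end{lemma}

\begin{proof}
We use the following consequence of the hypotheses on $h$:
\begin{equation}\label{eq:convex}
\text{if } u_1,u_2,v_2<v_1 \text{ and } u_1+u_2\le v_1+v_2, \text{ then } h(u_1)+h(u_2)<h(v_1)+h(v_2).
\end{equation}
Suppose $d'$ is a tree metric. Let an edge of the tree of $d$ separate $\{a,a'\}$ from $\{b,b'\}$, with names chosen so that $d_{ab}$ is the largest of the four distances across the edge. Since $d_{ab'}+d_{a'b}=d_{ab}+d_{a'b'}$, \eqref{eq:convex} gives $d'_{ab'}+d'_{a'b}<d'_{ab}+d'_{a'b'}$. The four-point condition for $d'$ then shows that
\begin{enumerate}
\item[(i)] $d'$ resolves $ab'|a'b$, and in particular does not resolve $aa'|bb'$;
\item[(ii)] $d'_{aa'}+d'_{bb'}=d'_{ab}+d'_{a'b'}$.
\end{enumerate}
As $d_{aa'}+d_{bb'}\le d_{ab}+d_{a'b'}$, (ii) and \eqref{eq:convex} imply
\begin{enumerate}
\item[(iii)] $\max(d_{aa'},d_{bb'})\ge d_{ab}$.
\end{enumerate}

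Label the tree of $d$ so that its cherries are $\{1,2\}$ and $\{4,5\}$. Let $x_a$ be the distance from leaf $a$ to the vertex adjacent to leaf $3$. We may assume $x_1>x_2$ and $x_4>x_5$, and $x_3$ differs from all four of these numbers because the distances are distinct.

If $x_3>x_4$, then by (i) $d'$ resolves $23|14$ and $23|15$. By \eqref{eq:rule} it resolves $23|45$, contrary to (i). If $x_3<x_5$, then $d'$ resolves $13|24$ and $13|25$, hence $13|45$, again contrary to (i). Thus $x_5<x_3<x_4$, and by symmetry $x_2<x_3<x_1$. But now
$$d_{12}\le x_1+x_2<x_1+x_4=d_{14},\qquad d_{45}\le x_4+x_5<d_{14},$$
which contradicts (iii) for the leaves $1,2,4,5$.
\end{proof}

\section{Spectral Aspects of the Profile Mixture Model}\label{sec:spectral}

We now connect exponential sums to the model. For a class $c=(\pi,r)$, the restriction of $-Q_c$ to $\supp\pi$ is self-adjoint and positive semidefinite on $L^2(\pi)$. The joint distribution of two leaves at distance $t$ is therefore
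\begin{equation}\label{eq:pair}
\diag(\pi)\exp(tQ_c)=\sum_{\lambda\ge0}e^{-\lambda t}\,W_c(\lambda).
\end{equation}
Here $W_c(\lambda)$ is $\diag(\pi)$ times the orthogonal projection onto the $\lambda$-eigenspace, with zero rows and columns outside $\supp\pi$. We set $W_c(\lambda)=0$ if $\lambda$ is not an eigenvalue. Each $W_c(\lambda)$ is symmetric and positive semidefinite, and $W_c(0)\neq0$. If $c$ is irreducible, then $W_c(0)_{ij}=\pi_i\pi_j$.

\begin{definition}
The \emph{relaxation rates} of a class $c$ are the $\lambda>0$ with $W_c(\lambda)\ne0$. The \emph{spectral measure} and \emph{agreement function} of $(R,\mu)$ are
$$\nu=\int\sum_{\lambda\ge0}\tr W_c(\lambda)\,\delta_\lambda\,d\mu(c),\qquad\varphi(t)=\int e^{-\lambda t}\,d\nu(\lambda).$$
\end{definition}

Thus $\nu$ is a probability measure with an atom at $0$, and $\varphi(d_{ab})$ is the probability that leaves $a$ and $b$ have the same state. A class has at most $\kappa-1$ relaxation rates. So if $(R,\mu)$ is regular with $m$ classes, then $\varphi\in\mathcal F_N$ for some $N\le(\kappa-1)m$.

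No cancellation can occur in $\nu$. If $\nu$ is supported on $\{0\}\cup\Lambda$ with $\Lambda$ finite, then $\mu$-almost every class has all its relaxation rates in $\Lambda$. This lets us remove the dependence of a leaf on the rest of the tree, for all classes at once. We begin with the simplest case.

\begin{example}
Suppose all off-diagonal entries of $R$ are $1$ and all classes have $r=1$, so that $\Lambda=\{1\}$. Let $a,a'$ form a cherry with pendant lengths $x\ne x'$, and let $Y$ be the set of other leaves. Writing superscripts for marginal distributions, we have
$$\frac{e^{-x'}P_c^{\,a,Y}-e^{-x}P_c^{\,a',Y}}{e^{-x'}-e^{-x}}=\pi\otimes P_c^{Y}.$$
The left side is linear in $P_c$, with coefficients that do not involve $\pi$. The right side is the distribution of $Y$ together with an independent draw from the profile.
\end{example}

\begin{lemma}\label{lem:detach}
Let $\Lambda$ be a set of $N\ge1$ positive numbers, let $\lambda\in\Lambda$, and let $K\ge0$. Suppose the tree has distinct distances and $n\ge2NK+N+2$ leaves. Then there is a linear map $L$, depending only on $d$, $\Lambda$, $\lambda$ and $K$, such that
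$$L(P_c)=\pi^{\otimes K}\otimes W_c(\lambda)$$
for every $R$ and every irreducible class $c=(\pi,r)$ whose relaxation rates lie in $\Lambda$.
\end{lemma}

\begin{proof}
We use induction on $K$. For $K=0$, fix a leaf $b$ and $N+1$ other leaves $a$. Their pairwise marginals with $b$ are given by \eqref{eq:pair} at $N+1$ distinct values of $t$. The coefficient matrix of these equations is invertible, so they can be solved for $W_c(\lambda)$.

For $K\ge1$, root the tree at a leaf. Among the vertices with at least $N+1$ descendant leaves, choose a lowest one, $v$. Each of its two children has at most $N$ descendant leaves, so $v$ has at most $2N$. Let $A$ consist of $N+1$ of these, and let $Y$ be the set of leaves not descended from $v$.

The distances $x_a$ from $v$ to the leaves $a\in A$ are distinct, because the distances from the root leaf to them are. So there are numbers $\gamma_a$ with
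$$\sum_{a\in A}\gamma_a=1,\qquad\sum_{a\in A}\gamma_ae^{-\eta x_a}=0\quad\text{for all }\eta\in\Lambda.$$
By \eqref{eq:pair}, for $i\in\supp\pi$,
$$\sum_{a\in A}\gamma_a\exp(x_aQ_c)_{ij}=W_c(0)_{ij}/\pi_i=\pi_j.$$
Given the state $i$ at $v$, each $a\in A$ is independent of $Y$ and has distribution $\exp(x_aQ_c)_{i,\cdot}$. Hence
$$\sum_{a\in A}\gamma_aP_c^{\,a,Y}=\pi\otimes P_c^Y.$$
The tree induced on $Y$ has distinct distances and at least $2N(K-1)+N+2$ leaves, so the inductive hypothesis applies to the second factor.
\end{proof}

One independent draw is already enough to separate the exchangeabilities from the profiles.

\begin{lemma}\label{lem:R}
Let $(R,\mu)$ be regular, and let $\Lambda$ be the set of relaxation rates of its classes, with $N=|\Lambda|$. Suppose the tree has distinct distances and $n\ge3N+2$ leaves. If a competitor has $d'=d$ and $\nu'=\nu$, and its classes are irreducible, then $R'=\beta R$ for some $\beta>0$.
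\end{lemma}

\begin{proof}
By Lemma \ref{lem:detach} with $K=1$, the quantities
$$U_{ijk}=-\sum_{\lambda\in\Lambda}\lambda\int\pi_kW_c(\lambda)_{ij}\,d\mu(c)$$
have the same values for both mixtures. Differentiating \eqref{eq:pair} at $t=0$ shows that, for $i\ne j$,
$$U_{ijk}=R_{ij}S_{ijk},\qquad S_{ijk}=\int r\,\pi_i\pi_j\pi_k\,d\mu(c).$$
The array $S$ is symmetric and positive. Likewise $U_{ijk}=R'_{ij}S'_{ijk}$, where $S'$ is symmetric with entries in $[0,\infty]$, and $0\cdot\infty=0$.

Fix $i$, and choose $j$ with $R_{ij}>0$. Then $R'_{ij}>0$, and for all $k$ we have $S_{ijk}=\beta_iS'_{ijk}$ with $\beta_i=R'_{ij}/R_{ij}$. For $k\ne i$, the two expressions for $U_{ikj}$ now give $R'_{ik}=\beta_iR_{ik}$. Since $R$ and $R'$ are symmetric, $\beta_i=\beta_k$ whenever $R_{ik}>0$. As $R$ is irreducible, all the $\beta_i$ are equal.
\end{proof}

\section{Identifiability with an Unknown Number of Classes}\label{sec:main}

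The first step toward the main theorem is to identify the metric tree. Only the probabilities that pairs of leaves agree are needed for this.

\begin{prop}\label{prop:tree}
Suppose $(R,\mu)$ has agreement function $\varphi\in\mathcal F_N$. Fix a tree with $n\ge6N+7$ leaves, and fix its internal edge lengths. Then for generic pendant edge lengths the tree has distinct distances, and for every competitor there is an $\alpha>0$ with
$$d'=\alpha d\qquad\text{and}\qquad\varphi'(\alpha t)=\varphi(t)\quad\text{for all }t\ge0.$$
\end{prop}

\begin{proof}
Let $q=N+2$. For each pair $A,B$ of sets of $q$ leaves separated in the true tree, choose an endpoint of a separating edge, which is necessarily internal. Let $x_a$ and $y_b$ be the distances from this vertex to $a\in A$ and $b\in B$. These differ from the corresponding pendant lengths by constants. There are finitely many pairs $A,B$, so for generic pendant lengths every such $(x,y)$ has the property in Proposition \ref{prop:generic}. Each tie between distances confines the pendant lengths to a hyperplane, so generically there are no ties.

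Now take any competitor. Since $n\ge6q-5$, Lemma \ref{lem:common} provides sets $A,B$ that are separated in both trees. Then $d_{ab}=x_a+y_b$ and $d'_{ab}=x'_a+y'_b$ with $x'_a,y'_b\ge0$, and
\begin{equation}\label{eq:hankel}
\varphi(x_a+y_b)=\varphi'(x'_a+y'_b),\qquad a\in A,\ b\in B.
\end{equation}
The values on the left are distinct, so the $x'_a$ are distinct, and so are the $y'_b$. Applying Lemma \ref{lem:rank} to each side of \eqref{eq:hankel} gives
$$N+1=\min(N+2,|\supp\nu'|).$$
Thus $\nu'$ has exactly $N+1$ atoms. One of them is at $0$, so $\varphi'\in\mathcal F_N$.

By Proposition \ref{prop:generic}, $\varphi'(\alpha t)=\varphi(t)$ for some $\alpha>0$. For every pair of leaves we then have $\varphi'(d'_{ab})=\varphi(d_{ab})=\varphi'(\alpha d_{ab})$, and $\varphi'$ is injective.
\end{proof}

This proof does not use the assumption that the competitor's classes share their exchangeabilities. Its conclusion holds against every mixture of stationary reversible chains on a common metric tree.

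\smallskip

It remains to identify the classes. A measure with $s$ atoms is determined among all positive measures by its moments of degree at most $2s$; this is a familiar tool for mixtures of independent samples \citep{L89,VS19}. Obtaining $2m$ draws from Lemma \ref{lem:detach} would, however, take on the order of $\kappa m^2$ taxa. We avoid this by treating one relaxation rate at a time. If there are many rates, then some rate belongs to few classes, and few draws are needed. If there are few rates, then each draw uses few taxa.

\begin{prop}\label{prop:classes}
Let $(R,\mu)$ be regular with $m$ classes, on a tree with distinct distances and $n\ge5(\kappa-1)m+2$ leaves. If a competitor has $d'=d$, $R'=R$ and $\nu'=\nu$, and its classes are irreducible, then $\mu'=\mu$.
\end{prop}

\begin{proof}
We allow $\mu$ and $\mu'$ to be finite positive measures of any total mass, and use induction on $m$. If $m=0$, then $\nu'=\nu=0$, so $\mu'=0$.

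Let $m\ge1$, let $\Lambda$ be the set of relaxation rates of the classes of $\mu$, and put $N=|\Lambda|$. Since $\nu'=\nu$, almost every class of $\mu'$ has its relaxation rates in $\Lambda$. Choose a $\lambda\in\Lambda$ that belongs to the fewest classes of $\mu$, say $s$ of them. Counting pairs consisting of a class and one of its relaxation rates gives $sN\le(\kappa-1)m$. Therefore
$$2N(2s)+N+2\le5(\kappa-1)m+2\le n,$$
and Lemma \ref{lem:detach} applies with $K=2s$. As the entries of $\pi$ sum to $1$, it shows that
\begin{equation}\label{eq:moments}
\int g(\pi)W_c(\lambda)\,d\mu'(c)=\int g(\pi)W_c(\lambda)\,d\mu(c)
\end{equation}
for every polynomial $g$ of degree at most $2s$.

Let $C_\lambda$ be the set of all classes having $\lambda$ as a relaxation rate. Let $F$ be the set of profiles of the $s$ classes of $\mu$ in $C_\lambda$. Take $g(\pi)=\prod_{\sigma\in F}\|\pi-\sigma\|^2$ in \eqref{eq:moments}, and take traces. The right side is $0$ and the integrand on the left is non-negative. So $\mu'$-almost every class in $C_\lambda$ has its profile in $F$. Omitting the factor of $g$ that belongs to one $\sigma\in F$ then gives
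\begin{equation}\label{eq:oneprofile}
\int_{\pi=\sigma}W_c(\lambda)\,d\mu'(c)=\int_{\pi=\sigma}W_c(\lambda)\,d\mu(c).
\end{equation}

Let $\eta_1,\dots,\eta_p$ be the distinct positive eigenvalues of $-Q(\sigma)$. The classes in $C_\lambda$ with profile $\sigma$ are $c_i=(\sigma,\lambda/\eta_i)$, and $W_{c_i}(\lambda)$ is $\diag(\sigma)$ times the projection onto the $\eta_i$-eigenspace. These $p$ matrices are linearly independent, so \eqref{eq:oneprofile} implies $\mu'(\{c_i\})=\mu(\{c_i\})$ for every $i$.

Thus $\mu$ and $\mu'$ have the same restriction to $C_\lambda$. Subtracting it from both preserves the equality of their site pattern measures and of their spectral measures, and leaves $\mu$ with $m-s$ classes. The inductive hypothesis completes the proof.
\end{proof}

These propositions combine to give the main result.

\begin{theorem}\label{thm:main}
Let $(R,\mu)$ be regular with $m$ classes on $\kappa$ states. Fix a tree with
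$$n\ge6(\kappa-1)m+7$$
leaves, and fix its internal edge lengths. Then for generic pendant edge lengths, $(d,R,\mu)$ is identifiable among all profile mixtures.
\end{theorem}

\begin{proof}
We have $\varphi\in\mathcal F_N$ with $N\le(\kappa-1)m$, so Proposition \ref{prop:tree} applies. Take a competitor, whose classes we may assume irreducible by Lemma \ref{lem:split}. After a rescaling, $d'=d$ and $\varphi'=\varphi$, and hence $\nu'=\nu$. By Lemma \ref{lem:R}, a further rescaling of $R'$ and the rates gives $R'=R$. This leaves the matrices $Q_c$, and so $\nu'$, unchanged. Proposition \ref{prop:classes} now gives $\mu'=\mu$.
\end{proof}

Under a condition that can be checked from the classes, the only exceptional edge lengths are those with tied distances. Write $W(\lambda)=\int W_c(\lambda)\,d\mu(c)$. The proof uses simultaneous diagonalization, as in \citet{C96}.

\begin{prop}\label{prop:explicit}
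In Theorem \ref{thm:main}, suppose there is a relaxation rate $\lambda_*$ such that $W(\lambda_*)$ is not a multiple of $W(\lambda)$ for any $\lambda\neq\lambda_*$. Then the conclusion holds for all edge lengths that give distinct distances.
\end{prop}

\begin{proof}
We need only replace the use of Proposition \ref{prop:generic} in Proposition \ref{prop:tree}. At that point we know $\varphi'\in\mathcal F_N$. Keep $N+1$ leaves from each of $A$ and $B$. Form the invertible matrices $X=(e^{-\lambda x_a})$ and $Y=(e^{-\lambda y_b})$, with columns indexed by $\supp\nu$, and similarly $X'$ and $Y'$. Applying a linear functional $\ell$ to the pairwise marginals gives
$$X\diag\bigl(\ell W(\lambda)\bigr)Y^T=X'\diag\bigl(\ell W'(\lambda')\bigr)Y'^T.$$
For $\ell=\tr$ both sides are invertible. It follows that
$$XDX^{-1}=X'D'X'^{-1},\qquad YDY^{-1}=Y'D'Y'^{-1},$$
where $D=\diag\bigl(\ell W(\lambda)/\tr W(\lambda)\bigr)$ and $D'$ is defined likewise.

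By hypothesis we can choose $\ell$ so that the entry of $D$ at $\lambda_*$ is not repeated. The $\lambda_*$-columns of $X$ and $Y$ are then proportional to the columns of $X'$ and $Y'$ for a single $\lambda'$. They are not constant, so $\lambda'>0$, and $d'_{ab}=\alpha d_{ab}+\gamma$ on the retained pairs, with $\alpha=\lambda_*/\lambda'$. The function $\varphi(t)-\varphi'(\alpha t+\gamma)$ is a combination of at most $2N+1$ exponentials, and it has at least $(N+1)^2>2N$ zeros. So it vanishes identically, and setting $t=0$ gives $\gamma=0$.
\end{proof}

Consistency follows by the standard arguments of \citet{W49} and \citet{S65}. Fix $M>0$, and let $\Theta$ be the set of parameters whose distances, exchangeabilities and rates are all at most $M$. Give mixing measures the weak topology. The number of classes is not restricted.

\begin{cor}
Suppose sites are drawn independently under parameters in $\Theta$ that satisfy the conclusion of Theorem \ref{thm:main}, with $(R,\mu)$ regular and positive pendant lengths. Let $U\subseteq\Theta$ be an open set containing all their rescalings in $\Theta$. Then almost surely, as the number of sites grows, every maximum likelihood estimate over $\Theta$ eventually lies in $U$. The posterior probability of $U$ tends to $1$ almost surely, for every prior on $\Theta$ whose support contains the true parameters.
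\end{cor}

\begin{proof}
The set $\Theta$ is compact, and the site pattern distribution is continuous on it. So the Kullback--Leibler divergence from the true distribution $P$ exceeds some $4\epsilon>0$ outside $U$, and is less than $\epsilon$ on a neighborhood $V$ of the true parameters. All entries of $P$ are positive, and the empirical frequencies converge to them. Hence the log-likelihood per site is eventually at least $\epsilon$ larger everywhere on $V$ than anywhere outside $U$. Both claims follow.
\end{proof}

The last statement covers Dirichlet process priors whose base measure has full support. It concerns weak convergence of $\mu$, and not the number of occupied clusters.

\section{Trees with Fewer Taxa}\label{sec:small}

We first show that the number of taxa in Theorem \ref{thm:main} must grow linearly with $m$.

\begin{prop}\label{prop:lower}
For every $\kappa\ge2$ and $m\ge2$ there is a regular $(R,\mu)$ with $m$ classes such that, on every metric tree with $n\le2m-1$ leaves, its site pattern distribution also arises from $m'$ classes for every $m'>m$.
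\end{prop}

\begin{proof}
Let all off-diagonal entries of $R$ be $1$, and let all rates be $1$. A site may then be generated by cutting each edge of length $t$ with probability $1-e^{-t}$, and giving the resulting components independent states drawn from $\pi$ \citep{CS17}. At most $n$ components contain leaves, so $P_{(\pi,1)}$ is a polynomial of degree at most $n$ in $\pi$.

Fix a line segment in the interior of $\Delta$. The Gauss--Legendre rule with $m'$ nodes on this segment has positive weights, and integrates polynomials of degree at most $2m'-1$ exactly. So for all $m'\ge m$ these rules give the same site pattern distribution, namely that of a profile drawn uniformly from the segment.
\end{proof}

For a single class, convexity gives a bound that does not depend on $\kappa$.

\begin{theorem}\label{thm:five}
Let $(R,\mu)$ be regular with one class, and suppose some five leaves of the tree have distinct distances. Then $(d,R,\mu)$ is identifiable among all profile mixtures.
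\end{theorem}

\begin{proof}
Let the true class have profile $\sigma$ and rate matrix $Q$. Let $f$ be a column vector with $Qf=-\lambda f$, $\lambda>0$ and $\sum_i\sigma_if_i^2=1$. Given a competitor, define
$$\nu_f=\int\sum_{\eta\ge0}f^TW_c(\eta)f\;\delta_\eta\,d\mu'(c),\qquad G(t)=-\frac1\lambda\log\int e^{-\eta t}\,d\nu_f(\eta).$$
Equality of the one-leaf marginals shows that $\nu_f$ is a probability measure. Equality of the two-leaf marginals shows that $G(d'_{ab})=d_{ab}$.

If $\nu_f$ is not a point mass, then $G$ is strictly increasing and strictly concave. Then $h=G^{-1}$ contradicts Lemma \ref{lem:five}. So $\nu_f$ is a point mass, $G$ is linear, and $d'$ is a positive multiple of $d$. Rescale so that $d'=d$. The same argument then gives $\nu_f=\delta_\lambda$ for every such $f$.

By positive semidefiniteness, for $\mu'$-almost every $c=(\pi,r)$ we have $W_c(\eta)f=0$ for all $\eta\neq\lambda$. That is, $Q'_cf=Qf$ on $\supp\pi$. This also holds for constant $f$, and hence for a basis of $\RR^\kappa$. So $Q'_c$ and $Q$ have the same row $i$ for every $i\in\supp\pi$. These rows of $Q'_c$ vanish outside $\supp\pi$, and $Q$ is irreducible, so $\supp\pi=[\kappa]$ and $Q'_c=Q$.

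Uniqueness of the stationary distribution gives $\pi=\sigma$. Finally, $rR'_{ij}=Q_{ij}/\sigma_j$ for $i\ne j$, so $r$ is almost surely constant and $R'$ is proportional to $R$.
\end{proof}

With four taxa and two states the conclusion fails, even for the topology.

\begin{prop}\label{prop:four}
Let $\kappa=2$. For a non-empty open set of positive edge lengths on the tree $12|34$, the single-class model with uniform profile has the same site pattern distribution as a regular three-class mixture on the tree $13|24$ with positive edge lengths.
\end{prop}

\begin{proof}
Code the states as $\pm1$, let $R_{12}=1$, and write $\theta=e^{-t}$ for an edge of length $t$. A distribution invariant under exchanging the states is determined by the six expected products $C_{ab}$ of two leaves, and the expected product $C_{1234}$ of all four. For a single uniform class of rate $1$, $C_{ab}$ is the product of the $\theta$'s on the path from $a$ to $b$. Positive values $C_{ab}$ come from this model on $12|34$, with positive edge lengths, exactly when
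\begin{equation}\label{eq:cfn}
\begin{gathered}
C_{13}C_{24}=C_{14}C_{23}<C_{12}C_{34}=C_{1234},\\
C_{ab}C_{ab'}<C_{bb'}\quad\text{for distinct }a,b,b'.
\end{gathered}
\end{equation}

On $13|24$, take pendant parameters $\theta_1,\dots,\theta_4$ and internal parameter $\theta_5$, with path products $\theta_{ab}$. Give weight $1-w$ to the uniform class of rate $1$. Give weight $w/2$ to each of the two classes of rate $\rho$ whose profiles have mean $\pm\sqrt u$. This defines a map
$$\Phi_\rho:(\theta_1,\dots,\theta_5,w,u)\mapsto(C_{ab},C_{1234})$$
from $(0,1)^7$ to $\RR^7$. As $\rho\to\infty$ the leaves become independent within the last two classes. So $\Phi_\rho$ converges locally in $C^1$ to the map $\Phi_\infty$ given by
$$C_{ab}=wu+(1-w)\theta_{ab},\qquad C_{1234}=wu^2+(1-w)\theta_{13}\theta_{24}.$$
At the point $\left(\frac14,\frac18,\frac38,\frac34,\frac56,\frac{33}{37},\frac1{24}\right)$, the value of $\Phi_\infty$ is
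$$(C_{12},C_{13},C_{14},C_{23},C_{24},C_{34})=\frac{(142,168,192,147,168,222)}{3552},\qquad C_{1234}=\frac{71}{28416},$$
which satisfies \eqref{eq:cfn}.

Moreover, $\Phi_\infty$ is a local diffeomorphism at this point, because it has a smooth local left inverse. First, $z=wu$ solves
$$(C_{12}-z)(C_{34}-z)=(C_{14}-z)(C_{23}-z),$$
a linear equation whose coefficient is non-zero since $142+222\ne192+147$. Next, $w$ solves
$$(1-w)(C_{1234}-z^2/w)=(C_{13}-z)(C_{24}-z),$$
and the derivative of the left side in $w$ is $u^2-C_{1234}=\frac1{576}-\frac{71}{28416}\ne0$. Finally, the numbers $\theta_{ab}=(C_{ab}-z)/(1-w)$ determine the five edge parameters smoothly.

By the inverse function theorem, for large finite $\rho$ the image of $\Phi_\rho$ contains a neighborhood of the displayed value. The edge lengths on $12|34$ whose single-class distribution lies in this neighborhood form the required open set.
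\end{proof}

Thus five is the least number of taxa for which Theorem \ref{thm:five} holds for all $\kappa$. Our arguments do not decide whether four taxa would suffice for some larger $\kappa$. Nor do they decide whether generic classes, unlike the special ones in Proposition \ref{prop:lower}, can be identified among all profile mixtures from a number of taxa sublinear in $m$.

\end{document}
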